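\documentclass[11pt]{article}
\usepackage{fullpage,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\bgg}{\mathbf{g}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\defeq}{\triangleq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Convergence of DINO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

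\begin{abstract}
We give a short, self-contained proof of the convergence theorem for DINO, the distributed Newton-type method of Crane and Roosta. The theorem is proved with its original hypotheses and constants, for non-convex objectives and inexactly solved sub-problems. Its one delicate point is the length of the correction by which a worker enforces descent. That length is controlled by an angle, and we bound the angle in one line by expanding a weighted square of the residual. This replaces the perturbation and pseudo-inverse estimates of the original argument. It also improves the constants and shows that, under the hypotheses of the theorem, one of the three inexactness criteria is redundant.
\end{abstract}

\section{Introduction}

Suppose that a driver machine and $m$ workers cooperate to solve
\begin{equation}\label{eq:objective}
    \min_{\ww\in\bbR^d}\bigg\{f(\ww)\defeq\frac1m\sum_{i=1}^m f_i(\ww)\bigg\},
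\end{equation}
where the possibly non-convex function $f_i$ is known to worker $i$ alone. To save communication, each worker can transform the full gradient using its own Hessian and leave the driver to average the results. A local Hessian may be indefinite, however, and so the resulting directions need not point downhill.

DINO \cite{DINO} resolves this by having each worker add a correction to any direction that fails a descent test. The main theorem of \cite{DINO} states that every iteration then decreases $f$ by at least an explicit multiple of the squared gradient norm, even when the local linear systems are solved approximately. Since descent is built into the method, the substance of the theorem is that the corrected directions are not too long.

\subsection*{Related Work}

The closest work is the proof of Theorem~1 in \cite{DINO}, and we know of no simpler earlier proof. All our comparisons are with the arXiv version of that paper. The length of the correction contains a quotient $\|\vv\|/\ip{\vv}{\bgg}$, where $\vv$ approximately solves a positive definite system $\bA\vv=\bgg$. Crane and Roosta compare the numerator and the denominator separately with their values at $\bA^{-1}\bgg$. For the numerator they use a forward error bound, and for the denominator a reverse Cauchy--Schwarz inequality. They then estimate the exact quotient through the pseudo-inverse of an augmented Hessian, with a norm bound taken from their earlier method DINGO \cite{DINGO}. The correction and the residual criteria also originate in \cite{DINGO}.

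Our tools are classical. Angle conditions and the final line-search argument are textbook material \cite[Chapter~3]{NW}. The weighted square that we expand is the error function of the conjugate gradient method \cite{HS}. For $\bA=\eye$, our angle estimate becomes the familiar one for gradients with bounded relative error; see, e.g., \cite{Carter}. Residual tolerances of the order of the inverse square root of the condition number already appear in \cite[Theorem~3]{SSN}, where they are paired with a separate descent requirement. What we add is the observation that this one expansion bounds the whole quotient at once; see Table~\ref{table:comparison}.

\begin{table}[t]
    \caption{Ingredients of the two proofs. Here $\uu$ and $\vv$ are a worker's two approximate solutions.}
    \label{table:comparison}
    \medskip
    \centering
    \small
    \begin{tabular}{@{}lll@{}}
        \toprule
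        Quantity & Proof in \cite{DINO} & Proof in Section~\ref{sec:analysis}\\
        \midrule
        $\|\vv\|/\ip{\vv}{\bgg}$ & Forward error bound for $\vv$ & The expansion \eqref{eq:angle}\\
        & Perturbation bound for $\ip{\vv}{\bgg}$ & \\
        & Reverse Cauchy--Schwarz inequality & \\
        & Two pseudo-inverse estimates & \\
        \addlinespace
        $\|\uu\|$ & Forward error bound for $\uu$ & The direct estimate \eqref{eq:u}\\
        & Pseudo-inverse bound from \cite{DINGO} & \\
        \addlinespace
        Step-size & Standard Armijo argument & The same\\
        \bottomrule
    \end{tabular}
\end{table}

\subsection*{Contributions}

The algorithm and the statements of Theorem~\ref{thm:main} and Corollary~\ref{cor:PL} are due to Crane and Roosta. This note contributes the following.
\begin{enumerate}
    \item We prove Theorem~\ref{thm:main} in four displayed inequalities, using no result from \cite{DINO} or \cite{DINGO}. The correction vector is handled without separate bounds on its norm or on its inner product with the gradient.
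    \item The same four inequalities give a larger guaranteed decrease than the one stated, and they establish the sign criterion \eqref{eq:sign} without assuming it.
\end{enumerate}

\subsection*{Notation and Definitions}

We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product and $\|\cdot\|$ for the associated vector and operator norms. At the iterate $\ww_t$, and for a regularization parameter $\phi>0$, set
\begin{equation*}
    \bgg_t\defeq\nabla f(\ww_t),\qquad
    \HH_{t,i}\defeq\nabla^2f_i(\ww_t),\qquad
    \bA_{t,i}\defeq\HH_{t,i}^2+\phi^2\eye.
\end{equation*}
In \cite{DINO}, the matrix $\bA_{t,i}$ is written $\tilde{\HH}_{t,i}^T\tilde{\HH}_{t,i}$, where $\tilde{\HH}_{t,i}$ is $\HH_{t,i}$ stacked above $\phi\eye$.

\section{Derivation}\label{sec:derivation}

This section recalls DINO in the form that we analyze, which is summarized in Algorithm~\ref{alg:DINO}. The iterates are exactly those of \cite{DINO}. A step is taken only when $\bgg_t\neq\mathbf{0}$.

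\subsection*{Update Direction}

Each worker has two linear systems with the matrix $\bA_{t,i}$, to be solved to the following accuracy.

\begin{condition}[Inexactness Condition]\label{cond:inexact}
    There are tolerances $\varepsilon_i^{(1)},\varepsilon_i^{(2)}\in[0,1)$ such that, at every iteration $t$, each worker $i$ can produce vectors $\vv_{t,i}^{(1)}$ and $\vv_{t,i}^{(2)}$ with
    \begin{subequations}
    \begin{align}
        \|\bA_{t,i}\vv_{t,i}^{(1)}-\HH_{t,i}\bgg_t\|&\le\varepsilon_i^{(1)}\|\HH_{t,i}\bgg_t\|,\label{eq:res1}\\
        \|\bA_{t,i}\vv_{t,i}^{(2)}-\bgg_t\|&\le\varepsilon_i^{(2)}\|\bgg_t\|,\label{eq:res2}\\
        \ip{\vv_{t,i}^{(2)}}{\bgg_t}&>0.\label{eq:sign}
    \end{align}
    \end{subequations}
\end{condition}

Fix $\theta>0$. If $\ip{\vv_{t,i}^{(1)}}{\bgg_t}\ge\theta\|\bgg_t\|^2$, worker $i$ returns $-\vv_{t,i}^{(1)}$ and has no need to compute $\vv_{t,i}^{(2)}$. Otherwise, it makes up the shortfall with a multiple of $\vv_{t,i}^{(2)}$. Both cases are covered by
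\begin{equation}\label{eq:direction}
    \pp_{t,i}=-\vv_{t,i}^{(1)}-\lambda_{t,i}\vv_{t,i}^{(2)},\qquad
    \lambda_{t,i}=\frac{\max\big\{0,\ \theta\|\bgg_t\|^2-\ip{\vv_{t,i}^{(1)}}{\bgg_t}\big\}}{\ip{\vv_{t,i}^{(2)}}{\bgg_t}}\ge0.
\end{equation}
Thus $\ip{\pp_{t,i}}{\bgg_t}=-\max\{\ip{\vv_{t,i}^{(1)}}{\bgg_t},\theta\|\bgg_t\|^2\}$, and the average $\pp_t=\frac1m\sum_{i=1}^m\pp_{t,i}$ obeys
\begin{equation}\label{eq:descent}
    \ip{\pp_t}{\bgg_t}\le-\theta\|\bgg_t\|^2.
\end{equation}

\subsection*{Step-Size}

Given $\rho\in(0,1)$, the step-size $\alpha_t$ is the largest $\alpha$ that passes the Armijo test
\begin{equation}\label{eq:armijo}
    f(\ww_t+\alpha\pp_t)\le f(\ww_t)+\alpha\rho\ip{\pp_t}{\bgg_t}.
\end{equation}
For $f$ continuous and bounded below, the $\alpha\ge0$ that pass form a closed set, which is bounded because of \eqref{eq:descent}. A largest one therefore exists, and the proof below shows that it is positive.

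\begin{algorithm}[t]
    \caption{DINO \cite{DINO}}\label{alg:DINO}
    \begin{algorithmic}[1]
        \STATE \textbf{input} $\ww_0\in\bbR^d$, stopping tolerance $\delta\ge0$, iteration limit $T$, $\rho\in(0,1)$ and $\theta,\phi>0$.
        \FOR{$t=0,\ldots,T-1$}
            \STATE Assemble $\bgg_t$, and \textbf{return} $\ww_t$ if $\|\bgg_t\|\le\delta$.
            \STATE Every worker $i$ receives $\bgg_t$ and forms $\pp_{t,i}$ by \eqref{eq:direction}.
            \STATE Average these directions to get $\pp_t$, and let $\alpha_t$ be the largest step-size passing \eqref{eq:armijo}.
            \STATE Set $\ww_{t+1}=\ww_t+\alpha_t\pp_t$.
        \ENDFOR
        \STATE \textbf{return} $\ww_T$.
    \end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We now prove the convergence theorem. As in \cite{DINO}, the problem \eqref{eq:objective} is taken to have a minimum value $f^*$, and the local functions satisfy one assumption.

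\begin{assumption}[Lipschitz Local Gradients]\label{ass:lipschitz}
    Each $f_i$ is twice differentiable, and $\nabla f_i$ is $L_i$-Lipschitz on $\bbR^d$ for some $L_i\in(0,\infty)$.
\end{assumption}

Put $L\defeq\frac1m\sum_{i=1}^mL_i$ and $\kappa_i\defeq(L_i^2+\phi^2)/\phi^2$. We use the assumption in two ways. First, $\HH_{t,i}$ is symmetric with $\|\HH_{t,i}\|\le L_i$, so that
\begin{equation}\label{eq:spectrum}
    \phi^2\eye\preceq\bA_{t,i}\preceq\kappa_i\phi^2\eye.
\end{equation}
Second, $\nabla f$ is $L$-Lipschitz, and integrating it along a segment gives
\begin{equation}\label{eq:smooth}
    f(\ww_t+\xx)\le f(\ww_t)+\ip{\xx}{\bgg_t}+\frac L2\|\xx\|^2\qquad\text{for all }\xx\in\bbR^d.
\end{equation}

\begin{theorem}[{Convergence of DINO \cite[Theorem~1]{DINO}}]\label{thm:main}
    Let Assumption~\ref{ass:lipschitz} and Condition~\ref{cond:inexact} hold, with $\varepsilon_i^{(2)}<1/\sqrt{\kappa_i}$ for every $i$. Then each step of Algorithm~\ref{alg:DINO} satisfies $f(\ww_{t+1})\le f(\ww_t)-\tau\rho\theta\|\bgg_t\|^2$, where
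    \begin{equation*}
        \tau=\frac{2(1-\rho)\theta}{La^2},\quad
        a=\frac1m\sum_{i=1}^m(c_i+b_i),\quad
        c_i=\frac{1+\varepsilon_i^{(1)}\kappa_i}{\phi},\quad
        b_i=\frac{1+\varepsilon_i^{(2)}\kappa_i}{1-\varepsilon_i^{(2)}\sqrt{\kappa_i}}\,(c_i+\theta)\sqrt{\kappa_i}.
    \end{equation*}
\end{theorem}

\begin{proof}
    Fix $t$ and $i$, and drop the subscripts on $\bA$, $\HH$, $\bgg$ and $\lambda$. Write $\uu=\vv_{t,i}^{(1)}$, $\vv=\vv_{t,i}^{(2)}$, $\rr=\bA\vv-\bgg$ and $\gamma_i=\big(1/\kappa_i-(\varepsilon_i^{(2)})^2\big)^{1/2}>0$. Expanding $\ip{\rr}{\bA^{-1}\rr}$, and then applying \eqref{eq:spectrum} and \eqref{eq:res2} term by term, we get
    \begin{equation}\label{eq:angle}
        2\ip{\vv}{\bgg}
        =\ip{\vv}{\bA\vv}+\ip{\bgg}{\bA^{-1}\bgg}-\ip{\rr}{\bA^{-1}\rr}
        \ge\phi^2\|\vv\|^2+\frac{\gamma_i^2}{\phi^2}\|\bgg\|^2
        \ge2\gamma_i\|\vv\|\|\bgg\|.
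    \end{equation}
    The inequality $2\phi|h|\le h^2+\phi^2$ gives $\|\bA^{-1}\HH\|\le1/(2\phi)$ when $h$ runs over the eigenvalues of $\HH$, and $L_i/\phi\le\kappa_i/2$ when $h=L_i$. Hence, by \eqref{eq:res1},
    \begin{equation}\label{eq:u}
        \|\uu\|\le\|\bA^{-1}\HH\bgg\|+\|\bA^{-1}(\bA\uu-\HH\bgg)\|
        \le\bigg(\frac1{2\phi}+\frac{\varepsilon_i^{(1)}L_i}{\phi^2}\bigg)\|\bgg\|
        \le c_i\|\bgg\|.
    \end{equation}
    Using in turn \eqref{eq:angle}, \eqref{eq:direction}, \eqref{eq:u} and $\gamma_i\ge1/\sqrt{\kappa_i}-\varepsilon_i^{(2)}$, the correction has length
    \begin{equation}\label{eq:correction}
        \lambda\|\vv\|\le\frac{\lambda\ip{\vv}{\bgg}}{\gamma_i\|\bgg\|}
        \le\frac{\|\uu\|+\theta\|\bgg\|}{\gamma_i}
        \le\frac{c_i+\theta}{\gamma_i}\|\bgg\|
        \le b_i\|\bgg\|.
    \end{equation}
    Adding \eqref{eq:u} and \eqref{eq:correction} and averaging over $i$ yields $\|\pp_t\|\le a\|\bgg\|$. By \eqref{eq:smooth}, the definition of $\tau$, and \eqref{eq:descent},
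    \begin{equation}\label{eq:step}
        f(\ww_t+\tau\pp_t)-f(\ww_t)
        \le\tau\ip{\pp_t}{\bgg}+\tau(1-\rho)\theta\|\bgg\|^2
        \le\tau\rho\ip{\pp_t}{\bgg}.
    \end{equation}
    So $\tau$ passes the test \eqref{eq:armijo}, and $\alpha_t\ge\tau$. The claim now follows from \eqref{eq:armijo} at $\alpha=\alpha_t$ and \eqref{eq:descent}.
\end{proof}

Summing the decrease over the first $t\ge1$ steps gives the sub-linear rate
\begin{equation*}
    \min_{0\le k<t}\|\bgg_k\|^2\le\frac1t\sum_{k=0}^{t-1}\|\bgg_k\|^2\le\frac{f(\ww_0)-f^*}{t\tau\rho\theta}.
\end{equation*}

The proof gives more than the statement in two respects. The estimate \eqref{eq:angle} does not use \eqref{eq:sign}, and \eqref{eq:res2} rules out $\vv=\mathbf{0}$. Under the tolerance of Theorem~\ref{thm:main}, the criterion \eqref{eq:sign} is therefore automatic. Also, the last inequalities in \eqref{eq:u} and \eqref{eq:correction} serve only to match the constants of \cite{DINO}. Omitting them proves the theorem with $a$ replaced by the smaller number
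\begin{equation*}
    \hat a=\frac1m\sum_{i=1}^m\bigg(\hat c_i+\frac{\hat c_i+\theta}{\gamma_i}\bigg),
    \qquad
    \hat c_i=\frac1{2\phi}+\frac{\varepsilon_i^{(1)}L_i}{\phi^2}.
\end{equation*}
For example, let $\theta\le1/\phi$, and let $\kappa_i=\kappa$, $\varepsilon_i^{(1)}=1/2$ and $\varepsilon_i^{(2)}=1/(2\sqrt\kappa)$ for all $i$. For large $\kappa$, the constant $a$ is of order $\kappa^2/\phi$, whereas $\hat a$ is of order $\kappa/\phi$. The guaranteed decrease then improves by a factor of order $\kappa^2$.

The linear rate of \cite{DINO} follows at once. It requires the Polyak--Lojasiewicz (PL) inequality, that is, a constant $\mu>0$ with $\mu\big(f(\ww)-f^*\big)\le\|\nabla f(\ww)\|^2$ on $\bbR^d$.

\begin{corollary}[{Convergence Under PL Inequality \cite[Corollary~1]{DINO}}]\label{cor:PL}
    In the setting of Theorem~\ref{thm:main}, let $f$ satisfy the PL inequality with constant $\mu$. Whenever Algorithm~\ref{alg:DINO} takes a step, $f(\ww_{t+1})-f^*\le(1-\tau\rho\mu\theta)\big(f(\ww_t)-f^*\big)$, and the factor $1-\tau\rho\mu\theta$ lies in $[0,1)$.
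\end{corollary}

\begin{proof}
    Substitute $\|\bgg_t\|^2\ge\mu\big(f(\ww_t)-f^*\big)$ in Theorem~\ref{thm:main}. The factor is clearly below $1$. It is non-negative because $f(\ww_{t+1})\ge f^*$, while $\bgg_t\ne\mathbf{0}$ forces $f(\ww_t)>f^*$.
\end{proof}

We close with a supplement, on which nothing above depends. The restriction on $\varepsilon_i^{(2)}$ is needed only for the angle estimate, and a slightly longer expansion relaxes it to the constant of the Kantorovich inequality. We claim no novelty for this threshold. It can also be reached by inserting that inequality into the original proof, and we recall, but have not verified, that the proceedings version of \cite{DINO} is stated with it.

\begin{proposition}[Larger Tolerances]\label{prop:larger}
    Let $\sigma_i\defeq2\sqrt{\kappa_i}/(1+\kappa_i)$. Theorem~\ref{thm:main} remains true under the weaker restriction $\varepsilon_i^{(2)}<\sigma_i$, with $b_i$ replaced by $(c_i+\theta)/(\sigma_i-\varepsilon_i^{(2)})$.
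\end{proposition}

\begin{proof}
    Keep the notation of the proof of Theorem~\ref{thm:main}. Let $\varepsilon=\varepsilon_i^{(2)}$, $\xx=\frac12(1+\kappa_i)\phi^2\vv$ and $q=(\kappa_i-1)/(\kappa_i+1)$, so that $q^2+\sigma_i^2=1$. By \eqref{eq:spectrum} we have $\|\xx-\bA\vv\|\le q\|\xx\|$, and hence $\|\xx-\bgg\|\le q\|\xx\|+\varepsilon\|\bgg\|$. Squaring gives
    \begin{equation*}
        2\ip{\xx}{\bgg}\ge\sigma_i^2\|\xx\|^2+(1-\varepsilon^2)\|\bgg\|^2-2q\varepsilon\|\xx\|\|\bgg\|
        \ge2\big(\sigma_i\sqrt{1-\varepsilon^2}-q\varepsilon\big)\|\xx\|\|\bgg\|.
    \end{equation*}
    The last bracket equals $(\sigma_i^2-\varepsilon^2)/(\sigma_i\sqrt{1-\varepsilon^2}+q\varepsilon)$, which is at least $\sigma_i-\varepsilon$. Thus $\ip{\vv}{\bgg}\ge(\sigma_i-\varepsilon)\|\vv\|\|\bgg\|$, and \eqref{eq:u}--\eqref{eq:step} hold with $\gamma_i=\sigma_i-\varepsilon$ and the new $b_i$.
\end{proof}

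\section{Conclusion and Future Work}

The convergence of DINO under inexact update comes down to keeping each worker's correction at a uniformly acute angle to the negative gradient. The expansion \eqref{eq:angle} reads this off from the residual test, and the remainder of the proof consists of two norm estimates and the Armijo argument. The original theorem follows in full, with better constants.

Two questions remain. The estimate \eqref{eq:angle} holds for any right-hand side, so it may also shorten the inexact analysis of DINGO \cite{DINGO}, whose correction has the same form. In addition, our bounds treat the inner solver as a black box, and it would be useful to know how far they improve for a particular solver stopped after a fixed number of iterations.

\end{document}
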